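\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Second-Order Barrier for Relaxed Wasserstein Distances\\ between Separately Fitted Multivariate Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relaxed Wasserstein distance compares two mixtures by transporting whole components. We determine how well it can approximate the true Wasserstein distance when each distribution on $\R^d$, $d\ge2$, is fitted separately by $K$ components. The error is the discrepancy of the squared distances plus the $W_1$ errors of the two fits. Take any family of components, and any smooth positive density on a smooth bounded connected domain that is not a weak limit of single components. On a sufficiently rich family of small log-polynomial perturbations of this density, every fitting rule has error at least of order $K^{-2/d}$ for all but an arbitrarily small fraction of the pairs. The cause is the curvature of Wasserstein space. Radial mixtures with one band-limited generator attain this order for all compactly supported densities of bounded variation. Both restrictions are needed: for smooth pairs, Gaussian mixtures reach $K^{-4/d+\varepsilon}$ if they are fitted jointly or if $d=1$. Under explicit nondegeneracy conditions on the Monge map, the best exponents for joint fits are $4/d$ for Gaussian and $2/d$ for radial components.
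\end{abstract}

\section{Introduction}

Optimal transport (OT) supplies both a distance between probability distributions and a map from one to the other. Its discrete form is a linear program whose size grows with the data. A common way to shrink this program is to fit a mixture with few components to each distribution and then to transport the components. For Gaussian mixture models (GMMs) the idea was developed in \cite{CGT,CYL,DD}, and a version for general families of components is given in \cite{DEN}.

Chen, Wang and Zhang \cite{CWZ} proposed radial mixture models (RMMs) for this purpose, using the formulas for radially contoured distributions in \cite{CZ}. A weighted radial component has $d+2$ parameters, whereas a Gaussian one has about $d^2/2$. In their color transfer experiment the two models were about equally accurate for the same number of parameters. This raises two questions. How fast can the error decrease with the number $K$ of components? And do richer components improve the rate?

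The available comparisons between the relaxed distance and $W_2$ \cite{DD,CWZ} bound the difference by the size of the components, and do not answer these questions. Recent work treats the distance between two given elliptical distributions \cite{AR} and the entropic problem for two given GMMs \cite{Lift}. For point masses, upper bounds on the discretization error are proved in \cite{Berman,LN}. We know of no lower bound in terms of $K$ for general components. Approximation theory does not suggest one, since mixtures can approximate smooth densities to high order.

In this paper we answer both questions. We call an error of size $K^{-p/d}$ of order $p$, because $K^{-1/d}$ plays the role of a mesh size. The error counts both the discrepancy of the squared distances and the quality of the fits. In practice each distribution is fitted without reference to the other. Our main theorem says that, for $d\ge2$, such a method has order at most two, whatever the components and the fitting rule are. It applies to most pairs in a finite-dimensional family around any smooth positive density on a smooth bounded connected domain. The only condition on the components is that this density is not itself a limit of single components. We then show that RMMs have order two. So, for separate fits, radial components already achieve the best possible exponent.

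The proof rests on the fact that compositions of Monge maps depend on the path. If the relaxed distance is accurate, the Monge map between two distributions must nearly carry the components of the first to those of the second. We fix the two ends of a chain of distributions and vary the intermediate ones. The image of a component then moves in at least $d$ independent directions, and yet it must stay close to one of $K$ fixed measures. The infinitesimal form of this path dependence is the curvature tensor computed by Otto \cite{Otto} and Lott \cite{Lott}. What is new here is its use as an obstruction to approximation.

Section~\ref{sec2} collects the background. Section~\ref{sec3} proves the barrier and extends it to the transport maps. Section~\ref{sec4} constructs radial mixtures that attain it. Section~\ref{sec5} treats joint fits, where Gaussian components can be better than radial ones. Section~\ref{sec6} lists what remains open.

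\section{Review of related results}\label{sec2}

\subsection{Wasserstein distance and Monge maps}

We write $W_p$ for the Wasserstein distance of order $p$, and $\mathcal P_2(\R^d)$ for the probability measures with finite second moment. Recall that $W_1(\mu,\nu)$ is the supremum of $\int g\dd(\mu-\nu)$ over $1$-Lipschitz $g$. For an integer $s\ge1$ we also use the weaker distance
\[
d_s(\mu,\nu)=\sup\Big\{\int g\dd(\mu-\nu):\ \max_{0\le j\le s}\sup|D^jg|\le1\Big\}\le W_1(\mu,\nu).
\]
If $\mu,\nu$ are supported in the ball $B_R$, then for all $\mu',\nu'\in\mathcal P_2(\R^d)$,
\begin{equation}\label{trunc}
W_2(\mu',\nu')^2\ge W_2(\mu,\nu)^2-4R\,\big(W_1(\mu',\mu)+W_1(\nu',\nu)\big).
\end{equation}
This follows by gluing couplings, since the cost $\min(|x-y|,2R)^2$ is $4R$-Lipschitz in each variable.

By Brenier's theorem \cite{Brenier}, if $\mu$ has a density, there is a $\mu$-a.e.\ unique gradient of a convex function that pushes $\mu$ to $\nu$. It is optimal, and we call it the Monge map.

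We call $\mu$ \emph{regular} if its density $f$ is smooth and positive on $\overline\Omega$ and zero elsewhere, where $\Omega$ is a bounded connected open set with smooth boundary. Two regular distributions on $\Omega$ and $\Omega'$ form a \emph{smooth pair} if their Monge map is a smooth diffeomorphism $\overline\Omega\to\overline{\Omega'}$ with an extension to $\R^d$ such that
\begin{equation}\label{ext}
T=\nabla\varphi,\qquad \varphi\text{ is convex},\qquad T\text{ is Lipschitz},\qquad T-\id\text{ is bounded}.
\end{equation}
If both domains are uniformly convex, the pair is always smooth. The regularity is proved in \cite{Caffarelli,Urbas}. For the extension, let $\chi$ be the potential of the inverse map, which is $c$-strongly convex on $\overline{\Omega'}$ for some $c\in(0,1]$. Then take for $\varphi$ the Legendre transform of
\[
y\mapsto\max_{z\in\overline{\Omega'}}\Big\{\chi(z)+\nabla\chi(z)\cdot(y-z)+\frac c2|y-z|^2\Big\}+\frac{1-c}2\dist(y,\Omega')^2 .
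\]

\subsection{Relaxed distance for mixtures}

A \emph{dictionary} is any set $\D\subset\mathcal P_2(\R^d)$. We write $\mathcal M_K(\D)$ for the set of mixing measures $\Lambda=\sum_{k=1}^K\pi_k\delta_{\alpha_k}$, where $\alpha_k\in\D$ and $\pi$ is a probability vector. The mixture itself is $\bar\Lambda=\sum_k\pi_k\alpha_k$. For a second mixing measure $\Lambda'=\sum_l\pi'_l\delta_{\beta_l}$, the relaxed distance is
\[
RW_2(\Lambda,\Lambda')^2=\min_{w\in\Pi(\pi,\pi')}\sum_{k,l}w_{kl}W_2(\alpha_k,\beta_l)^2 ,
\]
where $\Pi(\pi,\pi')$ is the set of couplings of the weights. This is the distance of \cite{CGT,DD} for Gaussian components and that of \cite{CWZ} for radial ones. We regard it as a metric on mixing measures, so identifiability is not needed.

Let $w$ be optimal and let $\gamma_{kl}$ be an optimal coupling of $\alpha_k$ and $\beta_l$. The \emph{relaxed plan} $\gamma=\sum w_{kl}\gamma_{kl}$ couples the mixtures and has cost $RW_2^2$. Hence
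\begin{equation}\label{dom}
W_2(\bar\Lambda,\bar\Lambda')\le RW_2(\Lambda,\Lambda').
\end{equation}
For $(X,Y)\sim\gamma$, the random map $T_{\rm rand}(x)$ is a sample from the law of $Y$ given $X=x$, and $T_{\rm mean}(x)=\E[Y\mid X=x]$ \cite{DD,CWZ}.

For an $L$-Lipschitz map $T$ we put $T_\#\Lambda=\sum\pi_k\delta_{T_\#\alpha_k}$. This operation is $L$-Lipschitz for $RW_2$.

\section{The order barrier for separately fitted mixtures}\label{sec3}

\subsection{The definition of the error and the main theorem}

\begin{definition}
The error of $(\Lambda,\Lambda')$ as an approximation of $(\mu,\nu)$ is
\[
\Err(\Lambda,\Lambda';\mu,\nu)=\big|RW_2(\Lambda,\Lambda')^2-W_2(\mu,\nu)^2\big|+W_1(\bar\Lambda,\mu)+W_1(\bar\Lambda',\nu).
\]
We write $\Err_s$ for the same quantity with $d_s$ in place of $W_1$, so that $\Err_s\le\Err$.
\end{definition}

Fix a regular distribution $\mu$ with density $f$ on $\Omega$. Let $V_n$ be the space of polynomials $\theta$ of degree at most $n$ with $\int\theta\dd\mu=0$, normed by $L^2(\mu)$. Let $\Theta_r$ be its closed ball of radius $r$, and put
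\[
\dd\mu_\theta=f_\theta\dd x,\qquad f_\theta=\frac{e^\theta f}{\int e^\theta\dd\mu}.
\]
A \emph{fitting rule} is a Borel map $\theta\mapsto\Lambda_\theta$ from $\Theta_r$ to $\mathcal M_K(\D)$. It may use complete knowledge of $\mu_\theta$ and of the family. The symbol $\PP$ refers to independent uniform points of $\Theta_r$.

\begin{theorem}[The second-order barrier]\label{main}
Let $d\ge2$ and $s\ge1$. Let $\D$ be any dictionary, and let $\mu$ be a regular distribution outside the weak closure of $\D$. For every sufficiently large $n$ and then every sufficiently small $r>0$, there is a constant $C$ with the following property. For every $K\ge1$, every fitting rule and every $t>0$,
\begin{equation}\label{barrier}
\PP\Big\{(a,b):\ \Err_s(\Lambda_a,\Lambda_b;\mu_a,\mu_b)\le tK^{-2/d}\Big\}\le Ct^{\kappa},
\qquad \kappa=\frac1{4(d^2+d+1)} .
\end{equation}
In particular, the averages of $\Err_s$ and $\Err$ over pairs are at least $cK^{-2/d}$, where $c>0$ does not depend on $K$ or on the rule.
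\end{theorem}

The hypothesis on $\mu$ is automatic for Gaussian components and for point masses. For elliptical components with arbitrary generators it holds, for example, whenever $\mu$ has no center of symmetry. Some hypothesis is needed, since one component gives zero error if $\D$ contains all the $\mu_\theta$.

The next three subsections prove the theorem. Constants never depend on $K$ or on the mixing measures.

\subsection{The comparison between the relaxed plan and the Monge map}

The first step is the usual stability argument for Lipschitz Monge maps; compare \cite{Gigli,LN}.

\begin{lemma}\label{gap}
Let $T_\#\mu=\nu$ with $T$ as in \eqref{ext}, and let $\gamma$ be a relaxed plan for $\Lambda,\Lambda'$. Then
\[
RW_2(T_\#\Lambda,\Lambda')^2\le\int|y-T(x)|^2\dd\gamma\le C\,\Err(\Lambda,\Lambda';\mu,\nu),
\]
where $C$ depends only on $\operatorname{Lip}T$ and $\sup|T-\id|$. If $\phi_0=|\cdot|^2-2\varphi$ and $\phi_1=|\cdot|^2-2\varphi^*$ have finite $C^s$ norms, then $\Err$ may be replaced by $\Err_s$, with $C$ depending also on these norms.
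\end{lemma}

\begin{proof}
The first inequality follows by pushing each $\gamma_{kl}$ forward under $(x,y)\mapsto(T(x),y)$.

Let $L=\operatorname{Lip}T$. Then $\varphi^*$ is $L^{-1}$-strongly convex, so
\[
|x-y|^2-\phi_0(x)-\phi_1(y)=2\big(\varphi(x)+\varphi^*(y)-x\cdot y\big)\ge L^{-1}|y-T(x)|^2 .
\]
The left side vanishes at $y=T(x)$, which gives $W_2(\mu,\nu)^2=\int\phi_0\dd\mu+\int\phi_1\dd\nu$. Integration against $\gamma$ now yields
\[
L^{-1}\int|y-T(x)|^2\dd\gamma\le RW_2(\Lambda,\Lambda')^2-W_2(\mu,\nu)^2+\int\phi_0\dd(\mu-\bar\Lambda)+\int\phi_1\dd(\nu-\bar\Lambda').
\]
The function $\phi_0$ has Lipschitz constant at most $2\sup|T-\id|$, and so has $\phi_1(y)=\inf_z\{|z|^2-\phi_0(y+z)\}$. Both claims follow.
\end{proof}

\subsection{The path dependence of Monge maps}

For $v\in C^\infty(\overline\Omega)$ with $\int v\dd\mu=0$, let $\psi_v$ solve the Neumann problem
\[
-\dv(f\nabla\psi_v)=fv\ \text{ in }\Omega,\qquad \partial_{\mathbf n}\psi_v=0\ \text{ on }\partial\Omega .
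\]
It is unique up to a constant. We use the Schauder theory of this problem \cite[Chapter 6]{GT}. The next lemma is the standard perturbation argument for the Monge--Amp\`ere equation, as in \cite{Delanoe}.

\begin{lemma}\label{ift}
Fix $n$ and put $k=d+s+3$. For $a,b\in V_n$ near $0$ there are functions $u_{ab}$, supported in a fixed ball and jointly $C^k$ in $(a,b,x)$, with $|\nabla u_{ab}|\le\frac12$ and $\|D^2u_{ab}\|\le\frac12$, such that $T_{ab}=\id+\nabla u_{ab}$ is a diffeomorphism of $\R^d$, maps $\Omega$ onto $\Omega$, and is the Monge map from $\mu_a$ to $\mu_b$. The pair $(\mu_a,\mu_b)$ is smooth. On $\overline\Omega$,
\[
T_{aa}=\id,\qquad T_{ba}\circ T_{ab}=\id,\qquad \partial_bT_{0b}\big|_{b=0}[v]=\nabla\psi_v .
\]
\end{lemma}

\begin{proof}
Extend $\log f$ smoothly to $\R^d$, and let $\omega$ be a smooth defining function of $\Omega$. For $u\in C^{k,1/2}(\overline\Omega)$ with mean zero and $\lambda\in\R$, consider the equations
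\begin{align*}
\log\det(I+D^2u)+\log f_b(x+\nabla u)-\log f_a(x)-\lambda&=0\quad\text{in }\Omega,\\
\omega(x+\nabla u)&=0\quad\text{on }\partial\Omega .
\end{align*}
Near zero, the left sides define a smooth map of $(a,b,u,\lambda)$ into $C^{k-2,1/2}(\overline\Omega)\times C^{k-1,1/2}(\partial\Omega)$, which vanishes at zero. Its derivative there in $(u,\lambda)$ is
\[
(u,\lambda)\mapsto\big(f^{-1}\dv(f\nabla u)-\lambda,\ \nabla\omega\cdot\nabla u\big).
\]
This is an isomorphism because $\Omega$ is connected. The implicit function theorem gives a small solution that depends smoothly on $(a,b)$. Extend it by a bounded linear extension operator to get $u_{ab}$.

The map $T_{ab}$ is a diffeomorphism close to the identity and sends $\partial\Omega$ into itself. It therefore maps each boundary component onto itself, and $\Omega$ onto $\Omega$. Conservation of mass gives $\lambda=0$, so $(T_{ab})_\#\mu_a=\mu_b$. Both $T_{ab}$ and its inverse are gradients of convex functions. Thus Brenier's theorem gives optimality and the first two identities. The third follows by differentiating the equations in $b$. Finally, the problem is elliptic and oblique with smooth data, so Schauder bootstrapping gives $u_{ab}\in C^\infty(\overline\Omega)$.
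\end{proof}

For these maps $\phi_0=-2u_{ab}$ and $\phi_1(y)=|T_{ab}^{-1}y-y|^2+2u_{ab}(T_{ab}^{-1}y)$. Hence Lemma~\ref{gap} holds for $\Err_s$, with a constant independent of $a$ and $b$.

Let $P$ be the orthogonal projection of $L^2(\mu;\R^d)$ onto the fields orthogonal to all gradients. For a smooth field $X$ we have $PX=X-\nabla q$, where $q$ solves a Neumann problem. Define
\[
Z(v,w)=P\big(D^2\psi_w\,\nabla\psi_v\big).
\]
This is the tensor that appears in the curvature formulas of \cite{Otto,Lott}.

\begin{lemma}\label{curv}
For $v\in V_n$, uniformly on $\overline\Omega$,
\[
\partial_\theta\big(T_{\theta b}\circ T_{a\theta}\big)[v]=Z(v,b-a)+O\big(|a|^2+|\theta|^2+|b|^2\big).
\]
\end{lemma}

\begin{proof}
Call the left side $Y(a,\theta,b)$. It vanishes when $a=b$, since the composition is then the identity. So its linear part at the origin has the form $L(b-a)$. By the chain rule,
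\[
Y(0,0,b)=\nabla\big(\partial_\theta u_{\theta b}|_{\theta=0}[v]\big)+(I+D^2u_{0b})\nabla\psi_v .
\]
Differentiation in $b$ shows that $Lw-D^2\psi_w\nabla\psi_v$ is a gradient.

For smooth $g$, the integral $\int g\circ T_{\theta b}\circ T_{0\theta}\dd\mu=\int g\dd\mu_b$ does not depend on $\theta$. Hence $\int\nabla g(T_{0b})\cdot Y(0,0,b)\dd\mu=0$. Differentiating at $b=0$, where $Y=0$, gives $\int\nabla g\cdot Lw\dd\mu=0$. Thus $Lw=Z(v,w)$.
\end{proof}

The next lemma is the reason why the dictionary does not matter. It says that the fields $Z$ move every measure in at least $d$ independent directions, unless the measure is proportional to $\mu$ on $\Omega$.

\begin{lemma}\label{rank}
Let $d\ge2$, and let $\alpha$ be a finite measure whose restriction to $\Omega$ is not a multiple of $\mu$. There are $g\in C_c^\infty(\Omega;\R^d)$ and polynomials $v_j,w_j$, $1\le j\le d$, of $\mu$-mean zero such that
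\begin{equation}\label{det}
\det\Big(\int\nabla g_i\cdot Z(v_j,w_j)\dd\alpha\Big)_{i,j=1}^d\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
We must show that the generalized functions $\dv(Z(v,w)\alpha)$ on $\Omega$, with $v,w$ polynomials, span a space of dimension at least $d$.

Let $\mathcal Z$ be the uniform closure of the span of these fields $Z(v,w)$. Every $\psi\in C_c^\infty(\Omega)$ has the form $\psi_v$ for a smooth $v$, and $v$ is a limit in $C^2(\overline\Omega)$ of polynomials of mean zero. By the Schauder estimates, $P(D^2\chi\nabla\psi)\in\mathcal Z$ for all $\chi,\psi\in C_c^\infty(\Omega)$. Given $\zeta\in C_c^\infty(\Omega)$, choose $\chi_2,\chi_3\in C_c^\infty(\Omega)$ equal to $x_j^2/2$ and $x_j^3/6$ near the support of $\zeta$. Then
\[
D^2\chi_2\,\nabla(x_j\zeta)-D^2\chi_3\,\nabla\zeta=\zeta e_j .
\]
So $PX\in\mathcal Z$ for every $X\in C_c^\infty(\Omega;\R^d)$. If also $\dv(fX)=0$, then $X=PX\in\mathcal Z$. Finite-dimensional spaces are closed, so it suffices to find $d$ such fields for which the $\dv(X\alpha)$ are linearly independent. We use
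\[
X=f^{-1}\big(\partial_j\zeta\,e_i-\partial_i\zeta\,e_j\big),\qquad i\ne j .
\]

Let $\Sigma\subset\Omega$ be the support of the distributional gradient of $f^{-1}\alpha$. Suppose first that $\Sigma$ is infinite, and take $d$ disjoint balls in $\Omega$ centered on $\Sigma$. Each ball supports a $\zeta$ with $\int f^{-1}\partial_j\zeta\dd\alpha\ne0$ for some $j$. Choose $i\ne j$. Then $\int X_i\dd\alpha\ne0$, so $\dv(X\alpha)\ne0$. These $d$ generalized functions have disjoint supports and are independent.

Suppose now that $\Sigma$ is finite. Then $\Omega\setminus\Sigma$ is connected, so $\alpha|_\Omega$ is a multiple of $\mu$ plus finitely many atoms. By hypothesis there is an atom $x_0$. For $X$ supported near $x_0$,
\[
\dv(X\alpha)=\alpha(\{x_0\})\,X(x_0)\cdot\nabla\delta_{x_0}.
\]
The vectors $X(x_0)$ span $\R^d$, which completes the proof.
\end{proof}

\subsection{The proof of the barrier}

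We first select a compact set of components. Let $\D^*$ be the closure of $\D$ among subprobability measures on $\R^d$ in the vague topology. It is compact. It does not contain $\mu$, because vague convergence to a probability measure is weak convergence. Hence there is $\eta\in(0,1)$ such that no $\alpha\in\D^*$ satisfies $\alpha\ge(1-\eta)\mu$. Choose $\zeta_0\in C_c^\infty(\Omega)$ with $0\le\zeta_0\le1$ and $\int\zeta_0\dd\mu>1-\eta/2$, and put
\[
\mathcal A=\Big\{\alpha\in\D^*:\ \int\zeta_0\dd\alpha\ge1-\eta\Big\}.
\]
This set is compact, and each of its elements satisfies the hypothesis of Lemma~\ref{rank}. If $r$ and $\varepsilon_0$ are small, then for $\theta\in\Theta_r$ and $\Lambda\in\mathcal M_K(\D)$,
\begin{equation}\label{half}
d_s(\bar\Lambda,\mu_\theta)\le\varepsilon_0\quad\Longrightarrow\quad\Lambda(\mathcal A)\ge\tfrac12 .
\end{equation}
Indeed, $\int(1-\zeta_0)\dd\bar\Lambda\le\eta/2$ in that case, and Markov's inequality applies.

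Condition \eqref{det} is open in $\alpha$. So finitely many choices of $(g,v_j,w_j)$ serve all $\alpha\in\mathcal A$. We take $n$ so large that $V_n$ contains all these polynomials. For a chain $\boldsymbol\theta=(\theta_0,\dots,\theta_{2d})$ and a choice that serves $\alpha$, define
\[
S_{\boldsymbol\theta}=T_{\theta_{2d-1}\theta_{2d}}\circ\dots\circ T_{\theta_0\theta_1},
\qquad F_\alpha(\boldsymbol\theta)=\int_\Omega g\circ S_{\boldsymbol\theta}\dd\alpha\in\R^d .
\]

\begin{lemma}\label{spread}
Let $r$ be small. There is a Borel assignment $\alpha\mapsto g=g_\alpha$ on $\mathcal A$, with finitely many values, such that the following holds. If $E\subset\Theta_r\times\R^d$ is a Borel set whose sections $E(\theta)$ have volume at most $m$, then for all fixed $\alpha\in\mathcal A$ and $\theta_0\in\Theta_r$,
\[
\PP\big\{(\theta_1,\dots,\theta_{2d}):\ F_\alpha(\boldsymbol\theta)\in E(\theta_{2d})\big\}\le Cm^{1/(d^2+d+1)} ,
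\]
with $C$ independent of $\alpha$, $\theta_0$ and $E$.
\end{lemma}

\begin{proof}
Let $J_\alpha(\boldsymbol\theta)$ be the determinant of the matrix with columns $\partial_{\theta_{2j-1}}F_\alpha[v_j]$, $1\le j\le d$. By Lemma~\ref{curv},
\[
J_\alpha(\boldsymbol\theta)=\det\Big(\int\nabla g_i\cdot Z(v_j,\theta_{2j}-\theta_{2j-2})\dd\alpha\Big)_{i,j}+O(|\boldsymbol\theta|^{d+1}).
\]
Let $\mathbf e$ be the chain with $\theta_{2j}=w_1+\dots+w_j$ for $1\le j\le d$ and with all other entries, including $\theta_0$, equal to zero. Then $\partial_{\mathbf e}^dJ_\alpha(0)$ is $d!$ times the determinant \eqref{det}.

The derivatives of $F_\alpha$ up to order $d+1$ are jointly continuous in $(\alpha,\boldsymbol\theta)$. By compactness we can split $\mathcal A$ into finitely many Borel sets, with one choice on each, so that for small $r$,
\[
|\partial_{\mathbf e}^dJ_\alpha|\ge c>0\qquad\text{on }\Theta_r^{2d+1}.
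\]
If a function on an interval has $d$-th derivative at least $c$ in absolute value, its absolute value is at most $\tau$ only on a set of length at most $C_d(\tau/c)^{1/d}$ \cite{CCW}. We apply this on lines parallel to $\mathbf e$, along which $\theta_0$ is constant, and get
\begin{equation}\label{sub}
\PP\{|J_\alpha|\le\tau\}\le C\tau^{1/d}.
\end{equation}

Next consider the $d$-dimensional slices on which each $\theta_{2j-1}$ varies by $t_jv_j$ and all else is fixed. Each slice is a convex set of uniformly bounded diameter. On it the set $E(\theta_{2d})$ is constant, and $t\mapsto F_\alpha$ has bounded $C^2$ norm and Jacobian $J_\alpha$. Let $\tau\le1$. If $t\ne t'$ have the same image and $|J_\alpha(t)|>\tau$, then Taylor's formula gives $c\tau|t-t'|\le C|t-t'|^2$. So a point has at most $C\tau^{-d}$ preimages in $\{|J_\alpha|>\tau\}$. The area formula and Fubini's theorem give
\[
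\PP\{F_\alpha\in E(\theta_{2d}),\ |J_\alpha|>\tau\}\le C\tau^{-d-1}m .
\]
We may assume $0<m\le1$. Add \eqref{sub} and take $\tau=m^{d/(d^2+d+1)}$.
\end{proof}

\begin{proposition}\label{core}
Given a fitting rule and $\delta>0$, let $\mathcal G_\delta$ be the set of pairs $(a,b)\in\Theta_r^2$ with
\[
RW_2\big((T_{ab})_\#\Lambda_a,\Lambda_b\big)\le\delta,\qquad d_s(\bar\Lambda_a,\mu_a)\le\varepsilon_0,\qquad d_s(\bar\Lambda_b,\mu_b)\le\varepsilon_0 .
\]
Then $\PP(\mathcal G_\delta)^{2d}\le C(K\delta^d)^{1/(d^2+d+1)}$.
\end{proposition}

\begin{proof}
Call $(a,b)$ an edge if $(a,b)$ or $(b,a)$ belongs to $\mathcal G_\delta$. Let $p\ge\PP(\mathcal G_\delta)$ be the probability of an edge, and let $A$ be the self-adjoint operator on $L^2(\Theta_r,\PP)$ whose kernel is the indicator of the edges. Call a chain good if all its consecutive pairs are edges. By the spectral theorem and Jensen's inequality (a case of the Blakley--Roy inequality \cite{BR}),
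\[
\PP\{\boldsymbol\theta\text{ is good}\}=\langle A^{2d}1,1\rangle\ge\langle A1,1\rangle^{2d}=p^{2d}.
\]

For an edge $(a,b)$, one of the maps $T_{ab}$ and $T_{ba}^{-1}$ carries $\Lambda_a$ to within $2\delta$ of $\Lambda_b$. Both maps are $2$-Lipschitz, they agree on $\Omega$, and they preserve $\Omega$ and its complement. Compose the chosen maps along a good chain. The resulting map $S$ satisfies
\[
RW_2(S_\#\Lambda_{\theta_0},\Lambda_{\theta_{2d}})\le C_1\delta,
\qquad \int g_\alpha\dd(S_\#\alpha)=F_\alpha(\boldsymbol\theta)\quad(\alpha\in\mathcal A).
\]

Now draw a component $\alpha$ from $\Lambda_{\theta_0}$. By Markov's inequality, with probability at least $3/4$ the measure $S_\#\alpha$ lies within $W_2$-distance $2C_1\delta$ of one of the components $\beta_l$ of $\Lambda_{\theta_{2d}}$. By \eqref{half}, $\alpha\in\mathcal A$ with probability at least $1/2$. Thus, for a good chain, with probability at least $1/4$,
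\begin{equation}\label{event}
\alpha\in\mathcal A\qquad\text{and}\qquad \min_{l\le K}\Big|F_\alpha(\boldsymbol\theta)-\int g_\alpha\dd\beta_l\Big|\le C_2\delta .
\end{equation}
So, when both the chain and $\alpha$ are random, \eqref{event} has probability at least $p^{2d}/4$.

On the other hand, condition on $\theta_0$ and $\alpha$. Then \eqref{event} confines $F_\alpha$ to a union of $K$ balls of radius $C_2\delta$ that depends only on $\theta_{2d}$. By Lemma~\ref{spread}, its probability is at most $C(K\delta^d)^{1/(d^2+d+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By enlarging $C$ we may assume $t\le\varepsilon_0$. By Lemma~\ref{gap}, every pair counted in \eqref{barrier} lies in $\mathcal G_\delta$ with $\delta^2=CtK^{-2/d}$. Then $K\delta^d=(Ct)^{d/2}$, and Proposition~\ref{core} gives \eqref{barrier}. For the last assertion, choose $t$ so that the right side of \eqref{barrier} equals $1/2$.
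\end{proof}

\subsection{The barrier for the transport maps}

Applications such as color transfer need a map. The same obstruction applies to both maps in use.

\begin{corollary}\label{maps}
In the setting of Theorem~\ref{main}, let $X\sim\bar\Lambda_a$, and let $T_{ab}$ be extended to $\R^d$ as in Lemma~\ref{ift}. Then \eqref{barrier} remains true when $\Err_s$ is replaced by either of
\begin{align*}
\Err_{\rm rand}&=\E|T_{\rm rand}(X)-T_{ab}(X)|^2+W_1(\bar\Lambda_a,\mu_a)+W_1(\bar\Lambda_b,\mu_b),\\
\Err_{\rm mean}&=\big(\E|T_{\rm mean}(X)-T_{ab}(X)|^2\big)^{1/2}+W_2(\bar\Lambda_a,\mu_a)+W_2(\bar\Lambda_b,\mu_b).
\end{align*}
\end{corollary}

\begin{proof}
Write $T=T_{ab}$ and let $(X,Y)$ follow the relaxed plan. By Proposition~\ref{core} and the first inequality of Lemma~\ref{gap}, it suffices to bound $\E|Y-T(X)|^2$ by a multiple of each error when that error is at most $1$. For $\Err_{\rm rand}$ this is immediate. For $\Err_{\rm mean}$, use
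\[
\E|Y-T(X)|^2=\E|Y|^2-\E|T(X)|^2-2\,\E\big[T(X)\cdot(T_{\rm mean}(X)-T(X))\big].
\]
The laws of $Y$ and $T(X)$ are both within $W_2$-distance $2\Err_{\rm mean}$ of $\mu_b$. Hence their second moments are bounded and differ by $O(\Err_{\rm mean})$. The last term is $O(\Err_{\rm mean})$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Some remarks on the barrier}

The theorem also covers randomized rules, such as stochastic EM run on samples. If the two fits use independent seeds, attach an independent seed to each entry of the chain in Proposition~\ref{core}. If they share a seed, condition on it.

The weak distance $d_s$ makes the theorem informative for point masses too. Suppose that each density is replaced by a positive $K$-point quadrature rule of very high order, with arbitrary nodes and weights. Then the fits are excellent in $d_s$ for large $s$. Nevertheless, for most pairs the discrete transport cost differs from the true cost by at least a constant times $K^{-2/d}$.

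\section{Some radial mixtures that attain the barrier}\label{sec4}

\subsection{Radial mixtures on a grid}

Let $\rho$ be a continuous radial probability density on $\R^d$ with $\rho(x)\le C(1+|x|)^{-d-3}$, and write $\rho_\sigma=\sigma^{-d}\rho(\cdot/\sigma)$. For $0<h\le\sigma\le\frac12$ and $k\in\mathbb Z^d$, put $p_k(x)=h^d\rho_\sigma(x-hk)$ and $p=\sum_kp_k$. We require
\begin{equation}\label{pu}
|p(x)-1|+\Big|\sum_kp_k(x)(hk-x)\Big|\le\sigma^2\qquad\text{for all }x .
\end{equation}
Approximate partitions of unity of this kind are classical in quasi-interpolation \cite{MS}.

The fitting rule is as follows. Let $X\sim\mu$, where $\mu$ is supported in $B_R$. Given $X$, let $\hat X=hk$ with probability $p_k(X)/p(X)$. Put $\tilde X=\hat X$ if $|\hat X|\le R+1$, and $\tilde X=0$ otherwise. Let $\Lambda_\mu$ give weight $\Pr(\tilde X=hk)$ to the component $\rho_\sigma(\cdot-hk)$. There are $O(h^{-d})$ components, and the weights are linear in $\mu$.

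\begin{theorem}\label{upper}
Assume \eqref{pu}. If $\mu$ and $\nu$ are supported in $B_R$ and have densities $f_0,f_1$ of bounded variation on $\R^d$, then
\[
\Err(\Lambda_\mu,\Lambda_\nu;\mu,\nu)\le C\sigma^2\big(1+|f_0|_{BV}+|f_1|_{BV}\big),
\]
where $C$ depends only on $d$, $R$ and $\rho$.
\end{theorem}

\begin{proof}
The decay of $\rho$ gives $\sum_kp_k(x)|hk-x|^2\le C\sigma^2$. If $\tilde X\ne\hat X$, then $|\hat X-X|>1$. Hence $|\tilde X-\hat X|+|\tilde X-\hat X|^2\le C|\hat X-X|^2$ always. Together with \eqref{pu}, this gives
\begin{equation}\label{round}
\big|\E[\tilde X-X\mid X]\big|+\E\big[|\tilde X-X|^2\mid X\big]+\E|\tilde X-\hat X|\le C\sigma^2 .
\end{equation}
Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$, and round the two variables as above. All components are translates of one another. Expanding the square and using \eqref{round}, we obtain
\[
RW_2(\Lambda_\mu,\Lambda_\nu)^2\le\E|\tilde X-\tilde Y|^2\le W_2(\mu,\nu)^2+C\sigma^2 .
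\]

For the fit, let $\xi\sim\rho$ be independent, so that $\tilde X+\sigma\xi\sim\bar\Lambda_\mu$. By \eqref{round}, replacing $\tilde X$ by $\hat X$ costs $O(\sigma^2)$ in $W_1$. The pair $(X,\hat X+\sigma\xi)$ has density $f_0(x)q(x,y)/p(x)$, where
\[
q(x,y)=h^d\sum_k\rho_\sigma(x-hk)\rho_\sigma(y-hk)\le C\sigma^{-d}\big(1+|x-y|/\sigma\big)^{-d-3}.
\]
The bound holds because $hk$ is at distance at least $|x-y|/2$ from $x$ or from $y$. Let $g$ be $1$-Lipschitz. Since $p=1+O(\sigma^2)$ and $q$ is symmetric,
\begin{equation}\label{sym}
\E\big[g(\hat X+\sigma\xi)-g(X)\big]=\frac12\iint\big(g(y)-g(x)\big)\big(f_0(x)-f_0(y)\big)q(x,y)\dd x\dd y+O(\sigma^3).
\end{equation}
As $\|f_0(\cdot+z)-f_0\|_{L^1}\le|z|\,|f_0|_{BV}$, the double integral is at most $C\sigma^2|f_0|_{BV}$. The same holds for $\nu$. The lower bound for $RW_2^2$ now follows from \eqref{trunc} and \eqref{dom}.
\end{proof}

\subsection{Three choices of the generator}

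\begin{corollary}\label{rates}
For densities supported in $B_R$ with uniformly bounded variation, and for $K\ge2$, separately fitted radial mixtures with at most $K$ components achieve
\[
\Err\le
\begin{cases}
CK^{-2/d}&\text{for a fixed band-limited generator},\\
CK^{-2/d}\log K&\text{for the Gaussian generator},\\
CK^{-2/d}\log^2K&\text{for the generator }(1+|x|^2)^{-\beta},\quad 2\beta\ge d+3 .
\end{cases}
\]
\end{corollary}

\begin{proof}
We may assume that $K$ is large, and take $h$ of order $K^{-1/d}$. Put $\hat\rho(\xi)=\int e^{-2\pi ix\cdot\xi}\rho(x)\dd x$. By Poisson summation, the left side of \eqref{pu} is at most
\[
\sum_{m\in\mathbb Z^d\setminus\{0\}}\big(|\hat\rho|+|\nabla\hat\rho|\big)(\sigma m/h).
\]
In the first case let $\rho$ be proportional to $\hat\chi^2$, where $\chi\ne0$ is real, radial, smooth and supported in $B_{1/3}$. The sum then vanishes for $\sigma=h$. In the second case take $\sigma=Ah\sqrt{\log(1/h)}$ with $A$ large. In the third case $\hat\rho$ is a Bessel kernel, which decays exponentially together with its gradient, and we take $\sigma=Ah\log(1/h)$.
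\end{proof}

The third case includes the choice $d=3$, $\beta=3$ used for color transfer in \cite{CWZ}. No regularity of the Monge map is needed in this section.

The densities $f_\theta$, $\theta\in\Theta_r$, have uniformly bounded variation. So the order $K^{-2/d}$ in Theorem~\ref{main} is attained by the translates and dilates of one radial density. By Lemma~\ref{gap}, the same rule attains this order for $\Err_{\rm rand}$.

\section{Fitting two distributions jointly}\label{sec5}

We now allow both mixtures to depend on both distributions. The chains used in Section~\ref{sec3} are then unavailable, and the choice of dictionary matters.

\subsection{Gaussian mixtures of order almost four}

As in linearized OT \cite{LOT}, we describe both distributions as images of one reference measure.

\begin{theorem}\label{joint}
Let $d\ge1$, let $(\mu,\nu)$ be a smooth pair, and let $\varepsilon>0$. For every $K$ there are mixing measures $\Lambda,\Lambda'$ with at most $K$ Gaussian components such that
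\[
\Err(\Lambda,\Lambda';\mu,\nu)\le CK^{-4/d+\varepsilon},
\]
with $C$ independent of $K$. If $d=1$, then $\Lambda$ can be chosen without reference to $\nu$, and $\Lambda'$ without reference to $\mu$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a cube.} Triangulate $\overline\Omega$ by finitely many smoothly embedded closed simplices \cite{Munkres}. In barycentric coordinates, the part of a simplex where $t_i$ is largest is mapped onto $[0,1]^d$ by $(t_j/t_i)_{j\ne i}$. On a closed cube, the Knothe--Rosenblatt map from the uniform law to a smooth positive density is a smooth diffeomorphism. So $\mu$ is a finite mixture of images of the uniform law under smooth embeddings $\Psi:[0,1]^d\to\R^d$, and $\nu$ is the same mixture for the embeddings $T\circ\Psi$. The fitting errors and the cost of a plan can be bounded piece by piece. We may therefore assume that there is one piece. For $d=1$ we take for $\Psi$ the quantile function of $\mu$. Then $T\circ\Psi$ is that of $\nu$, which will give the last assertion.

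Let $N$ apply the standard normal distribution function to each coordinate, and put $\Phi=\Psi\circ N$ and $\Phi'=T\circ\Phi$. These maps and all their derivatives are bounded. They push the standard Gaussian law to $\mu$ and $\nu$.

\emph{Step 2: a continuous mixture.} Fix a small $\epsilon>0$. For small $\sigma$ put $\tau=\sigma^{2-\epsilon}$ and
\[
A_z(y)=\Phi(z)+\tfrac12\sigma^2\Delta\Phi(z)+D\Phi(z)(y-z).
\]
Let $G,G'$ be independent standard Gaussian vectors, and let $\alpha_z$ be the Gaussian law of $A_z(z+\sigma G)+\tau G'$. Define $A'_z$ and $\beta_z$ from $\Phi'$ in the same way.

Take $z\sim\mathcal N(0,(1-\sigma^2)I)$ independent of $G,G'$. Then $U=z+\sigma G$ is standard Gaussian, and
\[
U-z=\sigma^2U+\sigma\sqrt{1-\sigma^2}\,\xi
\]
for a standard Gaussian $\xi$ independent of $U$. Regard $e=A_z(U)-\Phi(U)$ as a function of $(U,\xi,\sigma)$. It is smooth, its derivatives grow at most polynomially in $(U,\xi)$, and
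\[
e=\tfrac12\sigma^2\big(\Delta\Phi(U)-D^2\Phi(U)[\xi,\xi]\big)+O(\sigma^3).
\]
Put $M_j(U)=\E[e^{\otimes j}\mid U]$. The function $e$ is unchanged under $(\xi,\sigma)\mapsto(-\xi,-\sigma)$, so $M_1$ is even in $\sigma$. Its $\sigma^2$ coefficient vanishes. Therefore
\begin{equation}\label{moments}
|M_1|\le C\sigma^4(1+|U|)^C,\qquad |M_j|+|\nabla M_j|\le C_j\sigma^{2j}(1+|U|)^{C_j}.
\end{equation}
The same holds for $e'=A'_z(U)-\Phi'(U)$. Couple $\alpha_z$ and $\beta_z$ by using the same $G$ and $G'$. By \eqref{moments}, the average cost is
\begin{equation}\label{cost}
\E|\Phi(U)-\Phi'(U)+e-e'|^2=W_2(\mu,\nu)^2+O(\sigma^4).
\end{equation}

\emph{Step 3: the fit.} Let $g$ be $1$-Lipschitz with $g(0)=0$, and let $g_\tau=\E g(\cdot+\tau G')$. Then $|D^jg_\tau|\le C_j\tau^{1-j}$ for $j\ge1$. The density of $\mu$ has bounded variation, so the symmetrization in \eqref{sym}, applied to the Gaussian kernel, gives $\int(g_\tau-g)\dd\mu=O(\tau^2)$. By Taylor's formula,
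\[
\E g_\tau(\Phi(U)+e)-\int g_\tau\dd\mu=\sum_{j=1}^{J-1}\frac1{j!}\E\big[D^jg_\tau(\Phi(U)):M_j(U)\big]+O(\tau^{1-J}\sigma^{2J}).
\]
The remainder is $O(\tau\sigma^{\epsilon J})$, which is $O(\tau^2)$ for large $J$. The term $j=1$ is $O(\sigma^4)$.

For $j\ge2$, put $L=\log(1/\sigma)$ and multiply $M_j$ by a smooth cutoff with bounded gradient that equals one on $B_L$ and vanishes outside $B_{2L}$. The change in the expectation is smaller than any power of $\sigma$. Call the product $\tilde M_j$. In the coordinates $u=N(U)$ we have $|\partial_{u_i}\tilde M_j|\dd u_i=|\partial_{U_i}\tilde M_j|\dd U_i$. So by \eqref{moments}, its $W^{1,1}$ norm on the cube is $O(\sigma^{2j}L^{C})$, and it has compact support in the open cube. These properties persist after the smooth change of variables $x=\Psi(u)$ and multiplication by the density of $\mu$. One integration by parts in $x$ now bounds the $j$-th term by
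\[
C\tau^{2-j}\sigma^{2j}L^C=C\tau^2\sigma^{\epsilon j}L^C=O(\tau^2).
\]
Hence $W_1(\E\alpha_z,\mu)=O(\tau^2)$. Likewise $W_1(\E\beta_z,\nu)=O(\tau^2)$.

\emph{Step 4: finitely many components.} Let $n_t$ be the density of $\mathcal N(0,tI)$. The total mass, the integrals of $g$ and the cost \eqref{cost} all have the form $\int I(z)\dd z$, where
\[
I(z)=n_{1-\sigma^2}(z)\int H(y,z)\,n_{\sigma^2}(y-z)\dd y
\]
and $H$ is one of $1$, $g_\tau(A_z(y))$, $g_\tau(A'_z(y))$ and $|A_z(y)-A'_z(y)|^2$. The terms $D\Phi(z)$ cancel in $\partial_zA_z(y)$. Thus
\[
|\partial_z^jA_z(y)|\le C_j\sigma^{2-j}\big(1+|y-z|/\sigma\big),\qquad j\ge1,
\]
and the same holds for $A'_z$. Since $\tau\ge\sigma^2$, the chain rule gives $\|\partial^jI\|_{L^1}\le C_j\sigma^{-j}$, uniformly in $g$. Also $|I|\le Cn_{1-\sigma^2}$.

By Poisson summation, the Riemann sum of $I$ on the grid of mesh $\sigma^{1+\epsilon}$ differs from $\int I$ by $O(\sigma^{\epsilon j})$ for every $j>d$. We discard the grid points outside $B_L$ and normalize the weights. This again causes errors smaller than any power of $\sigma$. We obtain mixtures with $O(\sigma^{-d(1+2\epsilon)})$ components, with $W_1$ errors $O(\tau^2)$ and with $RW_2^2\le W_2^2+O(\tau^2)$. By \eqref{trunc} and \eqref{dom}, $\Err=O(\sigma^{4-2\epsilon})$. As $\epsilon$ is arbitrary, the theorem follows.
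\end{proof}

The pairs in Theorem~\ref{main} are smooth, so joint Gaussian fits beat the barrier on those same pairs. The case $d=1$ shows that the assumption $d\ge2$ cannot be removed.

\subsection{Lower bounds for joint fits}

The proofs below reduce to the volume bound of quantization theory \cite{GL}.

\begin{theorem}\label{jointlower}
Let $(\mu,\nu)$ be a smooth pair with Monge map $T$, and let $\Lambda,\Lambda'$ have at most $K$ components.
\begin{enumerate}
\item[(i)] Suppose that $T(x)=Ax+Q(x)$ on $\Omega$, where $A$ is symmetric positive definite with extreme eigenvalues $\lambda_-<\lambda_+$, and $\operatorname{Lip}Q<(\lambda_+-\lambda_-)/(2d)$. If all components are radial, with arbitrary generators, then $\Err\ge cK^{-2/d}$.
\item[(ii)] Suppose that for some $x_0\in\Omega$ we have $D^2T(x_0)[v,v]\ne0$ for all $v\ne0$. If all components are Gaussian, then $\Err\ge cK^{-4/d}$.
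\end{enumerate}
The constant $c>0$ depends only on the pair.
\end{theorem}

\begin{proof}
(i) Extend $Q$ to $\R^d$ with the same Lipschitz constant, and put $\tilde T=A+Q$. For a unit vector $e$ let $b_e(\beta)=\min_t\int|e\cdot y-t|\dd\beta(y)$. This functional is $1$-Lipschitz for $W_1$, and it does not depend on $e$ when $\beta$ is radial.

Let $\alpha$ be radial with center $m$, and write $b=b_e(\alpha)$. Then $\int|x-m|\dd\alpha\le db$. For unit eigenvectors $e_\pm$ belonging to $\lambda_\pm$,
\[
|b_{e_\pm}(\tilde T_\#\alpha)-\lambda_\pm b|\le db\operatorname{Lip}Q .
\]
Hence every radial $\beta$ satisfies
\[
2W_1(\tilde T_\#\alpha,\beta)\ge(\lambda_+-\lambda_--2d\operatorname{Lip}Q)\,b\ge c\int|x-m|\dd\alpha .
\]
Sum this over the relaxed plan, and let $m_k$ be the center of $\alpha_k$. Since $|T-\tilde T|\le C\dist(\cdot,\Omega)$, Lemma~\ref{gap} gives
\[
\int\min_k|x-m_k|\dd\bar\Lambda\le C\int|y-\tilde T(x)|\dd\gamma\le C\big(\sqrt\Err+\Err\big).
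\]
As $\mu$ has a bounded density, $\int\min_k|x-m_k|\dd\mu\ge cK^{-1/d}$. So the left side is at least $cK^{-1/d}-\Err$, which proves (i).

(ii) On a small ball $B\subset\Omega$ around $x_0$,
\[
\big|T(x)+T(x')-2T\big(\tfrac{x+x'}2\big)\big|\ge c|x-x'|^2 .
\]
Choose the optimal couplings $\gamma_{kl}$ to be Gaussian. Then $\ell(x)=\E_{\gamma_{kl}}[Y\mid X=x]$ is affine, and $\int|\ell-T|^2\dd\alpha_k\le\int|y-T(x)|^2\dd\gamma_{kl}$. The second difference above is the same for $T-\ell$ as for $T$. The law of the midpoint of two independent samples of $\alpha_k$ is at most $2^{d/2}\alpha_k$. Therefore Lemma~\ref{gap} gives
\[
\sum_k\pi_k\iint_{B\times B}|x-x'|^4\dd\alpha_k(x)\dd\alpha_k(x')\le C\Err .
\]
Choose $x_k\in B$ so that $\alpha_k(B)\int_B|x-x_k|^4\dd\alpha_k$ is at most the $k$-th double integral. Put
\[
g(x)=\min\big\{K^{-1/d},\ \dist(x,B^c\cup\{x_1,\dots,x_K\})\big\},\qquad a_k=K^{1/d}\int g\dd\alpha_k .
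\]
Then $\alpha_k(B)\ge a_k$ and $\int_B|x-x_k|^4\dd\alpha_k\ge K^{-4/d}a_k^4$. By Jensen's inequality,
\[
K^{-4/d}\Big(\sum_k\pi_ka_k\Big)^5\le C\Err .
\]
Finally, $g$ is $1$-Lipschitz and $\int g\dd\mu\ge cK^{-1/d}$. So $\sum_k\pi_ka_k\ge c-K^{1/d}\Err$, which proves (ii).
\end{proof}

Both hypotheses are open. For $d\ge2$ they hold together, for example, if $\Omega$ is a ball and $T(x)=Ax+\epsilon(x_1^2,\dots,x_d^2)$, with $A$ positive definite and not scalar and $\epsilon>0$ small. For such a pair, a joint fit with error $\delta$ needs on the order of $\delta^{-d/2}$ radial components, but only $\delta^{-d/4+o(1)}$ Gaussian ones.

\section{Conclusions and remarks}\label{sec6}

For separately fitted mixtures in dimension at least two, the best order of the relaxed Wasserstein distance near a regular density is $K^{-2/d}$. No dictionary improves it unless that density is a limit of single components, and one radial generator attains it. This supports the proposal of \cite{CWZ}: the additional covariance parameters of a GMM do not improve the exponent. They can double it when the two mixtures are designed together, although our construction for that case uses the Monge map itself.

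Several questions remain. We compare exponents, and we do not compare the constants for different dictionaries or their growth with $d$. We do not know whether the logarithms in Corollary~\ref{rates} are necessary, or what order EM achieves. For $T_{\rm mean}$, Lemma~\ref{gap} and Jensen's inequality give an $L^2$ error $O(K^{-1/d})$ for the band-limited rule on smooth pairs, while the lower bound in Corollary~\ref{maps} is of order $K^{-2/d}$. Finally, it would be interesting to know whether the barrier already appears for a fixed finite set of distributions whose mixtures are all designed together.

\end{document}
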